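# Gauge cyclicity, Dini subdifferentials and integration

Claude

*Autonomous unpublished manuscript*

**Abstract** By results of Daniilidis, Georgiev and Penot, an operator with nonempty values on an open set is maximal cyclically submonotone (hypomonotone) exactly when it is the subdifferential of a locally Lipschitz d-approximately convex (d-weakly convex) function. We prove theorems of this kind without any convexity. The cyclic inequality is weakened in two ways: the mesh may depend on the point of the graph, and steps carrying no functional are allowed at the price of a toll. In a separable Banach space, the maximal operators for tolls of Lipschitz type are exactly the Dini subdifferentials of arbitrary locally Lipschitz functions; nothing is assumed about the domain. In any Banach space, for tolls given by moduli of continuity, an operator whose domain omits no Cantor subset of a segment is maximal exactly when it is the Dini subdifferential of a function continuous on segments. This second result needs no local boundedness and has a second order version. On connected open sets the potentials are unique up to a constant.

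**Key words** Cyclicity, gauge, Dini subdifferential, maximality, integration.

**AMS Subject Classification** *Primary* 49J52, 47H05; *Secondary* 26A39.

## 1 Introduction

Janin [8], and later Daniilidis, Georgiev and Penot [5], recognized the subdifferentials of certain nonconvex functions by an inequality along closed polygonal paths. Daniilidis and Georgiev [4] added a second order counterpart. We first recall the functions involved. Throughout, $X\neq\{0\}$ is a real Banach space and $U\subset X$ is nonempty, open and connected.

For $x_0\in U$, a unit vector $e$ and small $r>0$, let $W(x_0,e,r)$ be the set of pairs of distinct points $x,y\in B(x_0,r)$ with $\big\|\frac{x-y}{\|x-y\|}-e\big\|<r$. A function $f:U\to\mathbb R$ is *d-approximately convex* if for all $x_0$, $e$ and $\varepsilon>0$ there is $r>0$ such that
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\| \tag{1}$$
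for $(x,y)\in W(x_0,e,r)$ and $t\in(0,1)$. It is *d-weakly convex* if for all $x_0$ and $e$ there are $r,\rho>0$ such that (1) holds with $\rho\|x-y\|^2$ in place of $\varepsilon\|x-y\|$. Locally Lipschitz functions of either kind are Clarke regular, so even $-|x|$ and $x^2\sin(1/x)$ are excluded.

We write $\partial f$ for the Clarke subdifferential. The *Dini subdifferential* is
$$\partial^-f(x)=\Big\{x^*\in X^*:\ \langle x^*,v\rangle\le f^-(x;v):=\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}t\ \text{ for all }v\Big\}.$$
The *radial proximal subdifferential* $\partial^{\rm p}f(x)\subset\partial^-f(x)$ consists of those $x^*$ for which
$$\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)-t\langle x^*,v\rangle}{t^2}>-\infty\quad\text{for all }v.$$
For locally Lipschitz $f$, one has $\partial^-f=\partial f$ when $f$ is regular, and $\partial^-f$ is the Fréchet subdifferential when $X=\mathbb R^n$.

**Maximality theorems for subdifferentials**

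The model is Rockafellar's theorem [11], which identifies the maximal cyclically monotone operators with the subdifferentials of proper lower semicontinuous convex functions. The main result of [4] (Theorem 14 there; the second half rests on [5]) concerns operators $T:U\rightrightarrows X^*$ with $\operatorname{dom}T=U$. It reads as follows.

**(H)** $T$ is maximal cyclically hypomonotone if and only if $T=\partial f$ with $f$ locally Lipschitz and d-weakly convex.

**(S)** $T$ is maximal cyclically submonotone if and only if $T=\partial f$ with $f$ locally Lipschitz and d-approximately convex.

Three restrictions are present: $f$ is nearly convex, $T$ is defined everywhere, and $T$ is locally bounded. In Definition 4 we introduce weaker cyclic conditions, still expressed by finite sums along closed polygonal paths. With them we remove the first restriction together with either of the other two. Call $T$ *full* if $U\setminus\operatorname{dom}T$ contains no Cantor set lying on a segment. This holds, for instance, if every segment has only countably many points outside $\operatorname{dom}T$. We prove:

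**(L)** If $X$ is separable, $T$ is maximal Lipschitz-cyclic if and only if $T=\partial^-f$ with $f$ locally Lipschitz.

**(S\*)** A full operator $T$ is maximal gauge cyclically submonotone if and only if $T=\partial^-f$ with $f$ continuous on segments.

**(H\*)** A full operator $T$ is maximal gauge cyclically hypomonotone if and only if $T=\partial^{\rm p}f$ with $f$ continuous on segments.

In each case $f$ is unique up to a constant. Statement (L) covers every locally Lipschitz function and assumes nothing about $\operatorname{dom}T$. Statements (S\*) and (H\*) hold in every Banach space and allow unbounded operators. For example, (S\*) covers every Gâteaux differentiable function. On the real line, fullness follows from maximality. We recover (H) and (S) in Corollary 14. Functions taking the value $+\infty$ are not treated here.

The Clarke subdifferential cannot be used in (L). Some Lipschitz functions have Clarke subdifferential identically equal to the dual ball [3], so one Clarke subdifferential can strictly contain another.

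Let us mention the closest work besides [4, 5, 8]. Borwein, Moors and Wang [3] used integrals over closed polygons to decide whether a w\*-cusco contains a Clarke subdifferential. Bolte and Pauwels [2] construct potentials for closed-graph fields on $\mathbb R^n$ with zero circulation. Bivas, Daniilidis and Quincampoix [1] characterize Clarke subdifferentials on $\mathbb R^n$ by a distributional condition. These results concern upper semicontinuous operators and are not maximality theorems. The determination of a function by its subdifferential is studied with Dini derivatives in [9, 14]. Gauges come from the Henstock–Kurzweil integral, and Freiling [6] and Thomson [13] used gauge-fine Riemann sums to characterize derivatives on an interval.

Section 2 introduces the new notions and compares them with those of [4]. Section 3 proves (L), (S\*) and (H\*) and discusses their hypotheses.

## 2 Gauges and cyclicity

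Operators are identified with their graphs. An operator is *maximal* for a property if it has the property and no strictly larger operator on $U$ has it. All segments are nondegenerate and contained in $U$.

### 2.1 Cyclically submonotone and cyclically hypomonotone operators

A *path* $[w_h]_{h=1}^m$ is a closed polygonal line: $w_m=w_1$, and its edges $[w_h,w_{h+1}]$ have unit directions $e_h$. Given points $x_1,\dots,x_n$, we put $\Delta_i=x_{i+1}-x_i$.

For a number $\delta>0$, a *$\delta$-subdivision* of the path is a sequence $x_1,\dots,x_n=x_1$ in its $\delta$-neighborhood in $U$ with two properties. First, $0<\|\Delta_i\|<\delta$ for all $i$. Second, there are indices $1=k_1<\dots<k_m=n$ such that $\Delta_i/\|\Delta_i\|$ is within $\delta$ of $e_h$ for $k_h\le i<k_{h+1}$.

**Definition 1** ([4, 5]) *$T$ is* cyclically submonotone *if for every path and every $\varepsilon>0$ there is $\delta>0$ such that*
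$$\sum_i\langle x_i^*,\Delta_i\rangle\le\varepsilon\sum_i\|\Delta_i\| \tag{2}$$
*for all $\delta$-subdivisions and all $x_i^*\in T(x_i)$. It is* cyclically hypomonotone *if for every path there are $\delta,\rho>0$ such that (2) holds with right side $\rho\sum_i\|\Delta_i\|^2$.*

The operator is *d-submonotone* if for all $x_0$, $e$, $\varepsilon$ there is $r>0$ such that $\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$ for $(x,y)\in W(x_0,e,r)$, $x^*\in T(x)$, $y^*\in T(y)$. It is *d-hypomonotone* if for all $x_0$, $e$ there are $r,\rho>0$ for which the same holds with lower bound $-\rho\|x-y\|^2$.

The following known facts serve only to compare our results with (H) and (S). See [4, Propositions 6 and 8, Lemma 9, Theorems 11 and 12] and [7].

**Theorem 2** (i) *Cyclically submonotone (hypomonotone) operators are d-submonotone (d-hypomonotone). A d-submonotone or d-hypomonotone operator with domain $U$ is locally bounded.*

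(ii) *If $f$ is locally Lipschitz and d-approximately convex (d-weakly convex), then $\partial f=\partial^-f$, and this operator is cyclically submonotone (hypomonotone).*

### 2.2 Gaps, tolls and gauge cyclicity

A *gauge* is any function $\delta:T\to(0,\infty)$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. A *weight* is a continuous function $L:U\to[0,\infty)$. By a partition of unity, every locally bounded function on $U$ is majorized by a weight. Moduli and weights define *tolls* on segments:
$$\theta_\omega(x,y)=\omega(\|y-x\|),\qquad \theta_L(x,y)=\|y-x\|\int_0^1L(x+t(y-x))\,dt .$$

**Definition 3** *A* chain *$\pi$ consists of points $x_1,\dots,x_n$ joined consecutively by segments, a set $I\subset\{1,\dots,n-1\}$, and functionals $x_i^*\in T(x_i)$ for $i\in I$. Steps with $i\in I$ are* tagged*, and the others are* gaps*. The chain is* $\delta$-fine *if $\|\Delta_i\|<\delta(x_i,x_i^*)$ for $i\in I$. For a toll $\theta$ we put*
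$$S_\theta(\pi)=\sum_{i\in I}\langle x_i^*,\Delta_i\rangle-\sum_{i\notin I}\theta(x_i,x_{i+1}),\qquad|\pi|=\sum_i\|\Delta_i\|.$$
*A* partition *of $[x,y]$ is a chain running monotonically along this segment from $x$ to $y$. A* circuit *of $[w_h]_{h=1}^m$ is a closed chain formed by $m-1$ consecutive partitions, the $h$-th of which lies on $[w_h,w_{h+1}]$ and has direction $e_h$.*

Partitioning every edge gives a circuit. The circuits of the path $[a,b,a]$ are the round trips between two points of $[a,b]$. The length of a circuit never exceeds that of the path.

**Definition 4** *The operator $T$ is called*

(i) gauge cyclically submonotone *if for every path there is a modulus $\omega$ such that, for every $\varepsilon>0$, some gauge $\delta$ satisfies*
$$S_{\theta_\omega}(\pi)\le\varepsilon|\pi|\quad\text{for all $\delta$-fine circuits }\pi; \tag{3}$$

(ii) Lipschitz-cyclic *if there is a weight $L$ such that, for every path and every $\varepsilon>0$, some gauge satisfies (3) with $\theta_L$ in place of $\theta_\omega$;*

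(iii) gauge cyclically hypomonotone *if for every path there are a modulus $\omega$, a gauge $\delta$ and a function $\rho:T\to(0,\infty)$ such that*
$$S_{\theta_\omega}(\pi)\le\sum_{i\in I}\rho(x_i,x_i^*)\|\Delta_i\|^2\quad\text{for all $\delta$-fine circuits }\pi. \tag{4}$$

Condition (ii) implies (i): take $\omega(t)=Mt$, where $M$ is the maximum of $L$ on the path. Condition (iii) implies (i): use the gauge $\min(\delta,\varepsilon/\rho)$. As in Janin's radial condition [8], only points of the path itself are tested.

**Proposition 5** *Let $\operatorname{dom}T=U$. If $T$ is cyclically submonotone, it is Lipschitz-cyclic. If $T$ is cyclically hypomonotone, it is gauge cyclically hypomonotone.*

**Proof** By Theorem 2(i), some weight satisfies $\|x^*\|\le L(x)$ for all $(x,x^*)\in T$. Take as gauge the constant $\delta$ of Definition 1. In a $\delta$-fine circuit, cut every gap into $k$ equal steps and tag these arbitrarily. For large $k$ this gives a $\delta$-subdivision.

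As $k\to\infty$, the terms replacing a gap $[x_i,x_{i+1}]$ have a sum whose lower limit is at least $-\theta_L(x_i,x_{i+1})$, and the sum of their squared lengths tends to $0$. Passing to the limit in Definition 1 gives (3) or (4) with the toll $\theta_L$. Finally, $\theta_L(x,y)\le M\|x-y\|$ on the path. □

For operators with domain $U$ we therefore have:
$$\begin{array}{ccccc}
\text{cyclically hypomonotone}&&\Longrightarrow&&\text{gauge cyclically hypomonotone}\\
\Downarrow&&&&\Downarrow\\
\text{cyclically submonotone}&\Longrightarrow&\text{Lipschitz-cyclic}&\Longrightarrow&\text{gauge cyclically submonotone}
\end{array}$$

### 2.3 Cyclicity of Dini subdifferentials

**Proposition 6** *If $f$ is continuous on segments, then $\partial^-f$ is gauge cyclically submonotone and $\partial^{\rm p}f$ is gauge cyclically hypomonotone. If $f$ is locally Lipschitz, then $\partial^-f$ is Lipschitz-cyclic.*

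**Proof** Fix a path and $\varepsilon>0$. Choose a toll with $|f(y)-f(x)|\le\theta(x,y)$ whenever $x,y$ lie on a common edge. In general, take a common modulus of continuity of $f$ on the edges. In the Lipschitz case, take a weight majorizing the local Lipschitz constant of $f$; this weight does not depend on the path.

There are finitely many directions $e_h$. Hence each $(x,x^*)\in\partial^-f$ admits $\delta(x,x^*)>0$ such that
$$t\langle x^*,e_h\rangle\le f(x+te_h)-f(x)+\varepsilon t\qquad\text{for all $h$ and }0<t<\delta(x,x^*).$$
Adding over the steps, every $\delta$-fine chain that follows the oriented edges satisfies
$$S_\theta(\pi)\le f(x_n)-f(x_1)+\varepsilon|\pi|. \tag{5}$$
For circuits this is (3). For $\partial^{\rm p}f$, replace $\varepsilon t$ by $\rho(x,x^*)t^2$ to obtain (4). □

## 3 Integration of multivalued operators

Potentials will be built by Rockafellar's supremum formula [11], applied to the values
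$$V_{\theta,\delta}(x,y)=\sup\{S_\theta(\pi):\ \pi\text{ is a $\delta$-fine partition of }[x,y]\},\qquad V_{\theta,\delta}(x,x)=0 .$$
A single gap shows that $V_{\theta,\delta}(x,y)\ge-\theta(x,y)$. Concatenation shows that $V_{\theta,\delta}(x,y)\ge V_{\theta,\delta}(x,u)+V_{\theta,\delta}(u,y)$ for $u\in[x,y]$. The value decreases when the toll increases or the gauge decreases.

### 3.1 Construction of a potential

The first lemma reverses the cyclic inequality for an arbitrary operator. No measurability is needed. The use of first crossing times is classical in the theory of Dini derivatives (see [12]).

**Lemma 7** *Let $N=[a,b]\setminus\operatorname{dom}T$. Suppose that either*

(a) *$\theta=\theta_\omega$ and $N$ contains no Cantor set, or*

(b) *$\theta=\theta_L$ and $N$ has length zero.*

*Then $V_{\theta,\delta}(a,b)+V_{\theta,\delta}(b,a)\ge0$ for every gauge $\delta$.*

**Proof** Identify $[a,b]$ with $[0,\ell]$ by arc length, let $e$ be its direction, and write $V=V_{\theta,\delta}$. In case (b) put $\omega(t)=Mt$, where $M=\max_{[a,b]}L$. We may assume that $V(0,\ell)$ and $V(\ell,0)$ are finite. Then all $V(s,t)$ are finite.

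Fix $\eta>0$ and put $H(t)=V(0,t)+V(t,0)+\eta t$. For $s<t$,
$$H(t)-H(s)\ge V(s,t)+V(t,s)+\eta(t-s)\ge-2\omega(t-s). \tag{6}$$

For each $t\notin N$ select $x_t^*\in T(t)$ and put $g(t)=\langle x_t^*,e\rangle$. Split $[0,\ell]\setminus N$ into countably many sets $A_k$ such that any two points $s<t$ of the same $A_k$ satisfy
$$|g(s)-g(t)|\le\eta,\qquad t-s<\min\{\delta(s,x_s^*),\delta(t,x_t^*)\}.$$
For such points, single tagged steps give $V(s,t)\ge g(s)(t-s)$ and $V(t,s)\ge-g(t)(t-s)$. By (6), $H$ is nondecreasing on each $A_k$.

Suppose that $H(\ell)<0=H(0)$. For $\lambda\in J:=(H(\ell),0)$ let $\tau(\lambda)=\inf\{t:H(t)\le\lambda\}$. Approaching $\tau(\lambda)$ from the right in (6) gives $H(\tau(\lambda))\le\lambda$, so $\tau(\lambda)>0$. Approaching it from the left gives $H(\tau(\lambda))\ge\lambda$. Thus $H(\tau(\lambda))=\lambda$, and $\tau$ is strictly decreasing.

It follows that $H$ is strictly decreasing on $\tau(J)$, so each $A_k$ contains at most one point of $\tau(J)$. Hence $\tau(\lambda)\in N$ for all $\lambda$ outside a countable set $E$.

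In case (a), choose a Cantor set in $J\setminus E$ that avoids the countably many discontinuities of $\tau$. Its image under $\tau$ is a Cantor set in $N$, a contradiction. In case (b), (6) gives $|\lambda-\lambda'|\le2M|\tau(\lambda)-\tau(\lambda')|$. So $J\setminus E$ is a Lipschitz image of a subset of the null set $N$, again a contradiction.

Therefore $H(\ell)\ge0$. Let $\eta\downarrow0$. □

**Lemma 8** *Let $T\subset\partial^-f\cap\partial^-g$ and $N=[a,b]\setminus\operatorname{dom}T$. Suppose that $f,g$ are continuous on $[a,b]$ and $N$ contains no Cantor set, or that $f,g$ are locally Lipschitz and $N$ has length zero. Then $f(b)-f(a)=g(b)-g(a)$.*

**Proof** Let $\varepsilon>0$. By (5), there are a toll of the corresponding kind and a gauge such that
$$V_{\theta,\delta}(a,b)\le f(b)-f(a)+\varepsilon\|b-a\|,\qquad V_{\theta,\delta}(b,a)\le g(a)-g(b)+\varepsilon\|b-a\|.$$
Lemma 7 and $\varepsilon\downarrow0$ give $f(b)-f(a)\ge g(b)-g(a)$. Now exchange $f$ and $g$. □

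We treat two situations together.

- In *case C*, $T$ is full and gauge cyclically submonotone. We let $\Theta$ be the set of all tolls $\theta_\omega$, and we call every segment *rigid*.
- In *case L*, $T$ is Lipschitz-cyclic with weight $L$. We let $\Theta=\{\theta_L\}$, and we call a segment *rigid* if almost all its points belong to $\operatorname{dom}T$.

In both cases put
$$c(x,y)=\inf\{V_{\theta,\delta}(x,y):\ \theta\in\Theta,\ \delta\text{ a gauge}\}.$$

**Proposition 9** *In both cases $c$ is finite, and there is $f:U\to\mathbb R$ with the following properties.*

(i) *$c(x,y)\le f(y)-f(x)$ for every segment $[x,y]$, with equality if the segment is rigid.*

(ii) *In case C, $f$ is continuous on segments. In case L, $|f(y)-f(x)|\le\theta_L(x,y)$ for every segment, so $f$ is locally Lipschitz.*

(iii) *If $[a,b]$ is rigid and $a^*\in T(a)$, then $\langle a^*,b-a\rangle\le f^-(a;b-a)$.*

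(iv) *In case C, $T\subset\partial^-f$. If moreover $T$ is gauge cyclically hypomonotone, then $T\subset\partial^{\rm p}f$.*

**Proof** (i) Consider a path of length $R$ and $\varepsilon>0$. Partitions of its edges combine into a circuit, so Definition 4 provides $\theta\in\Theta$ and $\delta$ with
$$\sum_hV_{\theta,\delta}(w_h,w_{h+1})\le\varepsilon R. \tag{7}$$
Applied to $[x,y,x]$, this shows that $c(x,y)<+\infty$.

On a rigid segment, apply Lemma 7 to the larger of two tolls and the smaller of two gauges. This gives $V_{\theta,\delta}(x,y)+V_{\theta',\delta'}(y,x)\ge0$ for all choices. So $c(x,y)$ and $c(y,x)$ are finite there, and
$$c(x,y)+c(y,x)\ge0. \tag{8}$$
In case L we also have $c\ge-\theta_L$ on every segment. Thus $c$ is finite in both cases, and (7) yields $\sum_hc(w_h,w_{h+1})\le0$ for every path.

Fix $x_0\in U$ and define
$$f(x)=\sup\sum_{j=1}^{k-1}c(y_j,y_{j+1}),$$
the supremum being over all polygonal lines $x_0=y_1,\dots,y_k=x$ in $U$. Such lines exist because $U$ is open and connected. Closing them by one fixed line from $x$ to $x_0$ shows that $f(x)$ is finite. Appending a segment gives $f(y)\ge f(x)+c(x,y)$. On a rigid segment, (8) then gives
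$$c(x,y)\le f(y)-f(x)\le-c(y,x)\le c(x,y).$$

(ii) In case L, use (i) and $c\ge-\theta_L$. In case C, take $\omega$ and $\delta$ for the path $[a,b,a]$ and $\varepsilon=1$. For distinct $x,y\in[a,b]$, go from $x$ to $y$ by one gap and return by any $\delta$-fine partition. By (i) and (3),
$$f(x)-f(y)=c(y,x)\le V_{\theta_\omega,\delta}(y,x)\le\omega(\|x-y\|)+2\|x-y\|.$$

(iii) Take $\theta$ and $\delta$ for the path $[a,b,a]$ and a given $\varepsilon>0$. Let $y\in(a,b]$ with $\|y-a\|<\delta(a,a^*)$. Go from $a$ to $y$ by one step tagged with $a^*$, and return by any $\delta$-fine partition. This gives
$$\langle a^*,y-a\rangle+V_{\theta,\delta}(y,a)\le2\varepsilon\|y-a\|.$$
Since $[a,y]$ is rigid, $V_{\theta,\delta}(y,a)\ge c(y,a)=f(a)-f(y)$. Let $y\to a$ and then $\varepsilon\downarrow0$.

(iv) The first assertion follows from (iii). For the second, take $\omega,\delta,\rho$ from (4) for $[a,b,a]$. Repeat the preceding argument, but return by partitions that are fine for the gauge $\min(\delta,\eta/\rho)$. The return contributes at most $\eta\|y-a\|$ to the right side of (4). Letting $\eta\downarrow0$, we obtain
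$$\langle a^*,y-a\rangle\le f(y)-f(a)+\rho(a,a^*)\|y-a\|^2$$
for all $y\in(a,b]$ with $\|y-a\|<\delta(a,a^*)$. □

### 3.2 Maximality and the size of the domain

In case L there may be no rigid segment at all, and then Proposition 9 does not give $T\subset\partial^-f$. The next two lemmas show that maximality supplies enough rigid segments.

**Lemma 10** *In case L, let $f$ be given by Proposition 9. If $z\in U\setminus\operatorname{dom}T$ and $z^*\in\partial^-f(z)$, then $T\cup\{(z,z^*)\}$ is Lipschitz-cyclic with the same weight.*

**Proof** Fix a path $[w_h]_{h=1}^m$ of length $R$. Let $M$ be the maximum of $L$ on it, and write $S=S_{\theta_L}$.

*Step 1. For every $\eta>0$ there is a gauge on $T$ such that*
$$S(\pi)\le f(y)-f(x)+\eta \tag{9}$$
*for every fine partition $\pi$ of any subsegment $[x,y]$ of an edge, oriented like that edge.*

Put $\sigma=\eta/(4M+1)$. On each edge choose a finite grid of mesh at most $\sigma$ that contains the endpoints. There are finitely many pairs $u,v$ of grid points on a common edge. By Proposition 9(i), a single gauge $\delta$ satisfies $V_{\theta_L,\delta}(u,v)\le f(v)-f(u)+\sigma$ for all of them.

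Extend $\pi$ to a partition between grid points $u,v$ by adding at most two gaps of length at most $\sigma$. Then
$$S(\pi)-2M\sigma\le f(v)-f(u)+\sigma\le f(y)-f(x)+2M\sigma+\sigma,$$
which is (9).

*Step 2. Choice of the new gauge.* Fix $\varepsilon>0$, and let $\delta_*$ be a gauge for $T$, this path and $\varepsilon$. For $j\ge0$ put $r_j=2^{-j}R$, and let $\delta_j$ be the gauge of Step 1 for $\eta_j=\varepsilon r_{j+1}/(2m)$.

For $(x,x^*)\in T$, let $\delta(x,x^*)$ be the least of $\delta_*(x,x^*)$ and the numbers $\delta_j(x,x^*)$ with $r_j\ge\|x-z\|$. There are finitely many of these, because $x\ne z$. Choose $\delta(z,z^*)>0$ so that
$$t\langle z^*,e_h\rangle\le f(z+te_h)-f(z)+\varepsilon t\qquad\text{for all $h$ and }0<t<\delta(z,z^*). \tag{10}$$

*Step 3. The cyclic inequality.* Let $\pi$ be a $\delta$-fine circuit for the enlarged operator. If no step is tagged at $z$, then $\pi$ is a $\delta_*$-fine circuit for $T$, and $S(\pi)\le\varepsilon|\pi|$.

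Otherwise, choose $j$ with $r_{j+1}<|\pi|\le r_j$. All points of $\pi$ lie within $r_j$ of $z$, so all steps tagged by elements of $T$ are $\delta_j$-fine. Each of the $m-1$ partitions forming $\pi$ has at most one step tagged at $z$. Deleting these steps leaves fewer than $2m$ partitions.

Apply (9) to these partitions and (10) to the deleted steps. The increments of $f$ cancel, and
$$S(\pi)\le2m\eta_j+\varepsilon|\pi|\le2\varepsilon|\pi|.\qquad\square$$

We use the following theorem of Phelps [10]. Let $g$ be locally Lipschitz on an open subset of a separable Banach space. Then the points where $g$ is not Gâteaux differentiable lie in a Borel set that is null for every nondegenerate Gaussian measure, centered or not.

**Lemma 11** *Let $X$ be separable, and suppose that $\operatorname{dom}T$ contains all points of Gâteaux differentiability of some locally Lipschitz function on $U$. If $B(x,r)\subset U$, then for a dense set of $v\in B(0,r)$, almost every point of $[x,x+v]$ belongs to $\operatorname{dom}T$.*

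**Proof** Let $N\supset U\setminus\operatorname{dom}T$ be the Borel set given by Phelps' theorem, and let $\mu$ be a nondegenerate Gaussian measure on $X$. For $t>0$, the image of $\mu$ under $v\mapsto x+tv$ is again nondegenerate Gaussian. Hence $\mu\{v:x+tv\in N\}=0$.

By Fubini's theorem, for $\mu$-almost every $v$ the set $\{t\in(0,1]:x+tv\in N\}$ is null. Such $v$ are dense, since $\mu$ charges every nonempty open set. □

On the line, maximality also controls the domain when the tolls are general moduli.

**Proposition 12** *If $X=\mathbb R$, every maximal gauge cyclically submonotone operator is full. So is every maximal gauge cyclically hypomonotone operator.*

**Proof** Suppose that $K\subset U\setminus\operatorname{dom}T$ is a Cantor set. Choose $z\in K$ at which $K$ accumulates from both sides. We show that $T\cup\{(z,0)\}$ has the same cyclic property as $T$, which contradicts maximality. Fix a path, and let $\omega$ be its modulus for $T$.

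Choose Cantor sets $K_j\subset K\cap(z,\infty)$, $j\ge1$, such that $b_j=\max K_j-z$ decreases strictly to $0$. Take $b_0>b_1$, and put on $K_j$ a nonatomic measure of mass $\omega(b_{j-1})-\omega(b_j)$. Do the same to the left of $z$. Let $\nu$ be the sum of all these measures, and let $\psi(y)$ be the $\nu$-measure of the interval between $z$ and $y$.

Then $\psi(z)=0$, $\psi$ is constant on intervals that miss $K$, and $\psi$ has a modulus of continuity $\omega'$. Moreover, for some $r>0$,
$$\psi(y)\ge\omega(|y-z|)\qquad\text{whenever }|y-z|<r .$$

Decrease the gauge of $T$ so that $\delta(x,x^*)\le\operatorname{dist}(x,K)$, and set $\delta(z,0)=r$. Let $\pi$ be a $\delta$-fine circuit for the enlarged operator, and let $\pi_0$ be obtained by turning its steps tagged at $z$ into gaps. The increments of $\psi$ along $\pi$ add up to zero, and they vanish on steps tagged by elements of $T$. Therefore
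$$\sum_{\text{steps tagged at }z}\omega(|\Delta_i|)\le\sum_{\text{gaps of }\pi}\omega'(|\Delta_i|).$$
This says that $S_{\theta_{\omega+\omega'}}(\pi)\le S_{\theta_\omega}(\pi_0)$. So (3), or (4), passes to the enlarged operator with the modulus $\omega+\omega'$. □

### 3.3 The integration theorem

**Theorem 13** *Let $U$ be a nonempty open connected subset of a Banach space $X$, and let $T:U\rightrightarrows X^*$.*

**(L)** *Suppose that $X$ is separable. Then $T$ is maximal Lipschitz-cyclic if and only if $T=\partial^-f$ for some locally Lipschitz $f:U\to\mathbb R$.*

**(S\*)** *Suppose that $T$ is full. Then $T$ is maximal gauge cyclically submonotone if and only if $T=\partial^-f$ for some $f:U\to\mathbb R$ continuous on segments.*

**(H\*)** *Suppose that $T$ is full. Then $T$ is maximal gauge cyclically hypomonotone if and only if $T=\partial^{\rm p}f$ for some $f:U\to\mathbb R$ continuous on segments.*

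*In each case $f$ is unique up to an additive constant within the stated class of functions. If $X=\mathbb R$, the "only if" parts of* (S\*) *and* (H\*) *hold without assuming fullness.*

**Proof** (L) Say that an operator has *large domain* if it satisfies the hypothesis of Lemma 11. We make two observations.

First, a Lipschitz-cyclic operator with large domain is contained in $\partial^-f$, where $f$ is its potential from Proposition 9. Indeed, let $(x,x^*)$ belong to the operator. Lemma 11 and Proposition 9(iii) give $\langle x^*,v\rangle\le f^-(x;v)$ for a dense set of $v$ in a ball about $0$. Since $f^-(x;\cdot)$ is Lipschitz and positively homogeneous, the inequality holds for all $v$.

Second, if an operator with large domain is contained in $\partial^-f\cap\partial^-g$, with $f,g$ locally Lipschitz, then $f-g$ is constant. Indeed, by Lemmas 8 and 11, $f-g$ takes the same value at $x$ and at a dense set of nearby points. So $f-g$ is locally constant, and $U$ is connected.

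Now let $T$ be maximal Lipschitz-cyclic, with potential $f$. By Lemma 10, every point of Gâteaux differentiability of $f$ lies in $\operatorname{dom}T$. Thus $T$ has large domain, and $T\subset\partial^-f$. Proposition 6 and maximality give $T=\partial^-f$.

Conversely, let $T=\partial^-g$ with $g$ locally Lipschitz. Then $T$ has large domain, and it is Lipschitz-cyclic by Proposition 6. Any Lipschitz-cyclic $T'\supset T$ also has large domain, so $T'\subset\partial^-f$ for some locally Lipschitz $f$. By the second observation $f-g$ is constant, whence $T'=T$. The same observation gives uniqueness.

(S\*) If $T$ is maximal, Proposition 9 gives $T\subset\partial^-f$ with $f$ continuous on segments. Proposition 6 then forces equality.

Conversely, let $T=\partial^-g$ with $g$ continuous on segments. By Proposition 6, $T$ is gauge cyclically submonotone. Any gauge cyclically submonotone $T'\supset T$ is full, so $T'\subset\partial^-f$ for some $f$ continuous on segments. Lemma 8, applied to $T$, shows that $f-g$ is constant on every segment, hence on $U$. So $T'=T$. Lemma 8 also gives uniqueness.

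(H\*) Repeat the proof of (S\*) with $\partial^{\rm p}$ in place of $\partial^-$. Use the second assertion of Proposition 9(iv), and note that Lemma 8 applies because $\partial^{\rm p}\subset\partial^-$.

The last statement follows from Proposition 12. □

We now recover (H) and (S), and we characterize two further classes of operators. Recall that a *w\*-cusco* is a w\*-upper semicontinuous operator with nonempty w\*-compact convex values. Such an operator is locally bounded.

**Corollary 14** *Let $X$ be any Banach space, and let $\operatorname{dom}T=U$.*

(i) *If $T$ is gauge cyclically submonotone and d-submonotone (d-hypomonotone), then $T\subset\partial f$ for a locally Lipschitz d-approximately convex (d-weakly convex) function $f$. Consequently* (S) *and* (H) *hold.*

(ii) *$T$ is the Clarke subdifferential of a regular locally Lipschitz function if and only if $T$ is a gauge cyclically submonotone w\*-cusco.*

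(iii) *A single-valued $T$ is the Gâteaux derivative of a function on $U$ if and only if $T$ and $-T$ are both gauge cyclically submonotone.*

**Proof** Suppose that $T$ is gauge cyclically submonotone, and let $f$ be its potential from Proposition 9, so that $T\subset\partial^-f$. For a segment $[x,y]$, the function $t\mapsto f(x+t(y-x))-t(f(y)-f(x))$ attains its maximum over $[0,1]$ at some $t<1$. Hence there is $z\in[x,y)$ such that
$$\langle z^*,y-x\rangle\le f(y)-f(x)\qquad\text{for all }z^*\in T(z). \tag{11}$$
In particular, $f$ is locally Lipschitz if $T$ is locally bounded.

(i) By Theorem 2(i), $f$ is locally Lipschitz. We follow the mean value argument of [4, Theorem 11]. Put $x_t=tx+(1-t)y$, and apply (11) to $[x_t,x]$ and to $[x_t,y]$. We obtain $z_1\in[x_t,x)$, $z_2\in[x_t,y)$ and $z_i^*\in T(z_i)$ with
$$tf(x)+(1-t)f(y)-f(x_t)\ge t(1-t)\langle z_1^*-z_2^*,x-y\rangle .$$
If $z_1=z_2$, take $z_1^*=z_2^*$. Otherwise $z_1-z_2=s(x-y)$ with $0<s\le1$, and $(z_1,z_2)$ belongs to every set $W(x_0,e,r)$ that contains $(x,y)$. The two-point inequality for $T$ now gives (1), or its quadratic version.

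If $T$ is maximal cyclically submonotone (hypomonotone), this conclusion applies by Proposition 5 and Theorem 2(i). Theorem 2(ii) and maximality then give $T=\partial f$. Conversely, for $f$ as in (S) or (H), the operator $\partial f=\partial^-f$ has the cyclic property by Theorem 2(ii). It is maximal by Proposition 5 and (S\*).

(ii) Necessity follows from Proposition 6. For sufficiency, apply (11) to $[y+tv,y]$ and let $y\to x$, $t\downarrow0$. By upper semicontinuity, the Clarke derivative satisfies $f^\circ(x;v)\le\max_{x^*\in T(x)}\langle x^*,v\rangle$. Hence
$$\partial f(x)\subset T(x)\subset\partial^-f(x)\subset\partial f(x).$$
So $T=\partial f$ and $f$ is regular.

(iii) A Gâteaux differentiable function is continuous on segments, so necessity follows from Proposition 6. Conversely, let $f$ and $g$ be potentials of $T$ and $-T$. Then $0\in\partial^-(f+g)$ everywhere, so $f+g$ is constant by Lemma 8. Thus $T(x)\in\partial^-f(x)$ and $-T(x)\in\partial^-(-f)(x)$, which means that $T(x)$ is the Gâteaux derivative of $f$ at $x$. □

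We close with four remarks on the hypotheses.

**Remark 1.** Gaps cannot be left out of Definition 4. On $\mathbb R$, let $T(x)=\{-\operatorname{sign}x\}$ with $T(0)=\{0\}$, and take $\delta=|x|$ for $x\ne0$. A $\delta$-fine closed chain without gaps stays in one open half-line, so its sum is $0$. Yet a continuous $f$ with $T\subset\partial^-f$ would equal $-|x|$ up to a constant, and then $\partial^-f(0)=\emptyset$.

**Remark 2.** Fullness cannot be dropped from (S\*) or (H\*), and uniqueness in (L) fails for Hölder functions of any exponent $\alpha<1$. Let $\varphi$ be the Cantor function of the symmetric Cantor set $K$ with ratio $2^{-1/\alpha}$. It is $\alpha$-Hölder. Both $\partial^-\varphi$ and $\partial^{\rm p}\varphi$ equal $\{0\}$ off $K$ and $[0,\infty)$ at the points of $K$ isolated from the left. They are empty at the other points of $K$, where the left difference quotients are unbounded. Thus $\varphi$ and $2\varphi$ have the same subdifferentials. By Proposition 12, these operators are not maximal in the sense of (S\*) or (H\*).

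**Remark 3.** Statement (L) fails in some nonseparable spaces. On $\ell_1(\Gamma)$ with $\Gamma$ uncountable, every point has a zero coordinate. Hence $f=-\|\cdot\|$ has empty Dini subdifferential everywhere, and the empty operator is not maximal.

**Remark 4.** Maximality is essential for the inclusion $T\subset\partial^-f$ in (L). Let $T$ be the unit tangent field of the unit circle in $\mathbb R^2$, with empty values elsewhere. A path meets the circle in a finite set $Z$. If $Z=\emptyset$, (3) is trivial. Otherwise, (5) applied to $\operatorname{dist}(\cdot,Z)$ gives (3) with $L\equiv1$. So $T$ is Lipschitz-cyclic. But a locally Lipschitz $f$ with $T\subset\partial^-f$ would increase strictly all the way around the circle. Thus a Lipschitz-cyclic operator need not have a maximal extension.
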